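# PRESCRIBED SINGULAR VALUES AND CONJUGATE GRADIENT HISTORIES FOR COUPLED SYLVESTER-TRANSPOSE MATRIX EQUATIONS OVER BISYMMETRIC OR SKEW-ANTI-SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** In exact arithmetic, the modified conjugate gradient method solves consistent coupled Sylvester-transpose equations over bisymmetric or skew-anti-symmetric matrices in finitely many steps. We ask whether the matrix structure restricts what happens before the last step. We determine the largest possible number $N_{\max}$ of steps and show that every strictly decreasing error curve, and separately every positive residual curve, of that length occurs. Our main result is that $(1/4-o(1))N_{\max}$ distinct positive singular values of the operator can be prescribed arbitrarily. Hence the errors and residuals of the method on any linear system of order $N$ are reproduced together, in norm, by matrix equations of order $O(\sqrt N)$ with a suitable right-hand side. The condition number can also be nearly preserved, if the order is increased by a factor polylogarithmic in $N$, the condition number and the inverse relative gap. The construction further prescribes $\lfloor n^2/8\rfloor$ distinct singular values of the classical Sylvester operator of order $n$.

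**Keywords** Coupled Sylvester-transpose matrix equations, Bisymmetric matrix, Skew-anti-symmetric matrix, Conjugate gradient method, Inverse singular value problem.

**MSC(2010)** 65F10, 15A24, 15A29.

## 1. Introduction

Linear matrix equations arise in control, model reduction and the discretization of partial differential equations [15]. The simplest are

$$AXB=C \tag{1.1}$$

and the Sylvester equation

$$AX+XB=C. \tag{1.2}$$

Both are special cases of

$$\sum_{i=1}^{K}A_iXB_i=C. \tag{1.3}$$

When the solution must have a symmetry, a common approach is to write a conjugate gradient method in matrix form. Huang, Yin and Guo [10] did this for skew-symmetric solutions of (1.1). Dehghan and Hajarian [3] treated coupled equations over generalized bisymmetric matrices, and Xie, Huang and Ma [17] treated coupled Sylvester-transpose equations over reflexive matrices. In [18], Yan and Ma considered

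$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3,\end{cases} \tag{1.4}$$

where $G_i\in\mathbb R^{m\times m}$ and the unknowns $X,Y,Z\in\mathbb R^{n\times n}$ are bisymmetric or skew-anti-symmetric. They proved that their modified conjugate gradient (MCG) method solves a consistent system after at most $3m^2$ updates, and that zero initial matrices lead to the least norm solution.

Theorems of this kind hold for every linear operator, and one may hope that the matrix structure gives more. The singular values in (1.1) are products of those of $A$ and $B$, and the eigenvalues in (1.2) are sums of those of $A$ and $B$ [9]. In both cases $2n$ numbers determine $n^2$ numbers. Knowledge of such spectra can yield sharper convergence estimates [1], and recent methods use the matrix structure for acceleration and preconditioning [13, 16].

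For unstructured systems, convergence can be prescribed freely. For conjugate gradients this goes back to Hestenes and Stiefel [8], and Meurant [12] prescribed error and residual norms together. Related theorems were proved by Scott [14] for the Lanczos method, by Greenbaum, Pták and Strakoš [5] for GMRES, and by Kubínová and Soodhalter [11] for block GMRES. These constructions need a matrix of order at least $N$ to control $N$ steps. Using such a matrix as a coefficient in (1.4) controls only $O(n)$ of the possible $\Theta(n^2)$ steps when $m=n$. We know of no earlier result that prescribes quadratically many steps or singular values for a matrix equation with a fixed number of terms.

We use the following notation. All matrices are real, $n\ge2$, and arithmetic is exact. Matrices and tuples of matrices carry the Frobenius norm $\|\cdot\|$, while $\|\cdot\|_2$ is the spectral norm. The matrix $S$ is the identity with its columns reversed.

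**Definition 1.1.** A matrix $X$ is bisymmetric if $X^T=X=SXS$, and skew-anti-symmetric if $X^T=X=-SXS$.

Let $\mathcal S$ be either of these two spaces. Its dimension is $d=\lfloor (n+1)^2/4\rfloor$ or $d=\lfloor n^2/4\rfloor$, respectively. We write (1.4) as $\mathcal L\mathbf x=\mathbf g$, with $\mathcal L:\mathcal S^3\to(\mathbb R^{m\times m})^3$, and put

$$s=\min\{m,\lfloor n/2\rfloor\},\qquad N_{\max}=3\min\{m^2,d\}.$$

Then $3s^2\le N_{\max}\le3(s+1)^2$.

**Definition 1.2.** Suppose that the MCG method, started from zero, reaches the least norm solution $\mathbf x_*$ after exactly $N$ steps. Its history, of length $N$, consists of the numbers

$$e_k=\|\mathbf x_*-\mathbf x_k\|,\qquad \rho_k=\|\mathbf g-\mathcal L\mathbf x_k\|,\qquad 0\le k<N.$$

Two sequences $(e_k)$, $(\rho_k)$ are admissible if $e_0>\dots>e_{N-1}>0$ and all $\rho_k>0$. We set $e_N=\rho_N=0$.

In this paper we prove the following results, where the coefficients and right-hand sides are chosen to suit the prescribed data.

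1. The largest length of a history of (1.4) is $N_{\max}$. Either one of the two sequences can be prescribed at this length (Theorem 2.1).
2. Any $12\lfloor s/4\rfloor^2$ distinct positive numbers occur among the singular values of some $\mathcal L$. Every admissible pair of sequences of at most this length is therefore a history of (1.4) (Theorem 3.1). The order $s^2$ is optimal.
3. The same holds with $\lfloor n^2/8\rfloor$ numbers for (1.2), and with $\lfloor(1-\frac1{K-1})n^2\rfloor$ numbers for (1.3), where $X$ is an unconstrained $n\times n$ matrix (Theorem 3.2).
4. If $s$ exceeds $\sqrt N$ by the logarithmic factors in (4.3), then $N$ singular values of $\mathcal L$ can be prescribed while all the other positive ones stay close to them (Theorem 4.1).

Section 2 recalls the algorithm and treats single convergence curves. Section 3 contains the main construction, and Section 4 controls the condition number. Examples are given in Section 5 and conclusions in Section 6.

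## 2. The number of steps and the convergence curves for Eq.(1.4)

The adjoint $\mathcal L^*$ includes the orthogonal projection onto $\mathcal S^3$. The two algorithms of [18], with zero initial matrices, therefore take the following common form. It is Craig's method [2], and it applies to any linear operator between Euclidean spaces.

**Algorithm 2.1.** (MCG method)

**Step 1** Set $\mathbf x_0=0$, $\mathbf r_0=\mathbf g$, $\mathbf p_0=\mathcal L^*\mathbf r_0$ and $k=0$.

**Step 2** If $\mathbf r_k=0$, stop. Otherwise compute

$$\mathbf x_{k+1}=\mathbf x_k+\frac{\|\mathbf r_k\|^2}{\|\mathbf p_k\|^2}\mathbf p_k,\qquad \mathbf r_{k+1}=\mathbf g-\mathcal L\mathbf x_{k+1},\qquad \mathbf p_{k+1}=\mathcal L^*\mathbf r_{k+1}+\frac{\|\mathbf r_{k+1}\|^2}{\|\mathbf r_k\|^2}\mathbf p_k .$$

**Step 3** Increase $k$ by one and go to Step 2.

We begin with three known facts.

**Lemma 2.1** ([2, 8]). *Let $\mathcal L\mathbf x=\mathbf g\ne0$ be consistent. Write its least norm solution as $\mathbf x_*=\sum_{l=1}^N\xi_l\mathbf v_l$, where $\xi_l>0$ and the $\mathbf v_l$ are unit right singular vectors for distinct positive singular values $\sigma_l$. Then Algorithm 2.1 stops after exactly $N$ steps, its residuals are mutually orthogonal, and $\mathbf x_*-\mathbf x_k=\pi_k(\mathcal L^*\mathcal L)\mathbf x_*$. Here $\pi_k$ minimizes $\sum_l\xi_l^2\pi(\sigma_l^2)^2$ over the polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$.*

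**Remark 2.1.** The history depends only on the pairs $(\sigma_l,\xi_l)$. Suppose another operator $\mathcal L'$ has $\sigma_1,\dots,\sigma_N$ among its singular values, with unit right singular vectors $\mathbf v'_l$. Then the right-hand side $\mathcal L'\sum_l\xi_l\mathbf v'_l$ gives the same history.

**Lemma 2.2** (cf. [8, 12]). *Every admissible pair of sequences of length $N$ is the history of a nonsingular linear system of order $N$.*

**Proof.** Let $u_0,\dots,u_{N-1}$ be an orthonormal basis, and put $u_N=0$ and $c_k=(e_k^2-e_{k+1}^2)^{1/2}$. Define $Bu_k=(\rho_ku_k-\rho_{k+1}u_{k+1})/c_k$. The system $B\mathbf x=\rho_0u_0$ has the solution $\sum_kc_ku_k$. Induction in Algorithm 2.1 gives $\mathbf x_k=\sum_{i<k}c_iu_i$, $\mathbf r_k=\rho_ku_k$ and $\mathbf p_k=(\rho_k^2/c_k)u_k$. □

The next lemma turns approximate constructions into exact ones. This use of Brouwer's theorem in inverse spectral problems goes back to Hadeler [7].

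**Lemma 2.3.** *Let $\Omega=\{w:|w_l-w_l^0|\le\delta_l\text{ for all }l\}$. If $\varphi$ is continuous on $\Omega$ and $|\varphi_l(w)-w_l|\le\delta_l$ for all $l$ and $w\in\Omega$, then $\varphi(w)=w^0$ for some $w\in\Omega$.*

**Proof.** The map $w\mapsto w^0+w-\varphi(w)$ sends $\Omega$ into itself, so it has a fixed point. □

Put $n_+=\lceil n/2\rceil$ and $n_-=\lfloor n/2\rfloor$. Choose an orthogonal $\Phi$ with $\Phi^TS\Phi=\operatorname{diag}(I_{n_+},-I_{n_-})$. The two classes are described by

$$\Phi^TX\Phi=\begin{pmatrix}X_+&0\\0&X_-\end{pmatrix}\qquad\text{and}\qquad \Phi^TX\Phi=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}, \tag{2.1}$$

where $X_\pm$ are symmetric and $W$ is arbitrary. Accordingly, the maps $X\mapsto AXB$ on $\mathcal S$ are exactly the maps

$$X\mapsto A_+X_+B_++A_-X_-B_-\qquad\text{and}\qquad X\mapsto A_+WB_++A_-W^TB_-, \tag{2.2}$$

with arbitrary $A_\pm$, $B_\pm$. We call (1.4) decoupled if only the three terms with a transpose are present. Since the unknowns are symmetric, $\mathcal L$ is then an orthogonal sum of three maps (2.2).

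**Lemma 2.4.** *For every $\vartheta\in(0,1)$ there are coefficients for which $\mathcal L$ has $N_{\max}$ positive singular values, and these satisfy $\sigma_{l+1}\le\vartheta\sigma_l$.*

**Proof.** We first find a bijection of the form (2.2) from $\mathcal S$ onto a space $\mathbb R^{a\times b}$ with $|a-b|\le1$. In the skew-anti-symmetric case take $X\mapsto W$.

In the bisymmetric case extend $X_\pm$ by zero to all integer indices and put

$$\Psi(X)_{ij}=(X_+)_{ij}+(X_-)_{i-1,j},\qquad 1\le i\le n_-+1,\quad 1\le j\le n_+.$$

If $\Psi(X)=0$, then $(X_+)_{ij}=-(X_-)_{i-1,j}$ for all integers $i,j$. By symmetry,

$$(X_+)_{ij}=-(X_-)_{j,i-1}=(X_+)_{j+1,i-1}=(X_+)_{i-1,j+1}.$$

Since $X_+$ has finite support, $X_+=0$, and then $X_-=0$. As $(n_-+1)n_+=d$, the map $\Psi$ is bijective.

Truncate or pad the output of the bijection to size $m\times m$. The resulting map is onto a coordinate subspace of dimension $\min\{m,a\}\min\{m,b\}=\min\{m^2,d\}$. Three copies give a decoupled operator whose range is a coordinate subspace of dimension $N_{\max}$.

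Now multiply equation $k$ on the left by $\theta^{m^2k}\operatorname{diag}(\theta^m,\theta^{2m},\dots,\theta^{m^2})$ and on the right by $\operatorname{diag}(\theta,\dots,\theta^m)$. This multiplies the $3m^2$ output coordinates by distinct powers of $\theta$. The positive singular values then equal $N_{\max}$ distinct powers of $\theta$, up to factors bounded above and below independently of $\theta$. It suffices to take $\theta$ large. □

**Lemma 2.5.** *Let $f_0>\dots>f_{N-1}>f_N=0$. There is $\vartheta>0$ with the following property. If positive numbers $\sigma_1,\dots,\sigma_N$ satisfy $\sigma_{l+1}\le\vartheta\sigma_l$, then there are $w_l>0$ such that*

$$M_k(w):=\min_{\deg\pi\le k,\ \pi(0)=1}\ \sum_{l=1}^Nw_l\,\pi(\sigma_l^2)^2=f_k^2,\qquad 0\le k\le N.$$

**Proof.** Put $z_l=\sigma_l^2$, $w_l^0=f_{l-1}^2-f_l^2$ and $\delta_l=w_l^0/2$. Let $w$ range over the box $\Omega$ of Lemma 2.3, and assume $\vartheta\le1/2$. The polynomial $\prod_{i\le k}(1-z/z_i)$ shows that $M_k(w)\le\sum_{l>k}w_l$.

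Let $\pi$ be the minimizer. Since $w_i\pi(z_i)^2\le\sum_lw_l$, the values $\pi(z_i)$ are bounded by a constant depending only on $\Omega$. Interpolation at $0,z_1,\dots,z_k$ gives

$$\pi(z)-1=\sum_{i\le k}(\pi(z_i)-1)\frac z{z_i}\prod_{j\le k,\ j\ne i}\frac{z-z_j}{z_i-z_j}.$$

For $z=z_l$ with $l>k$, we have $z/z_i\le\vartheta^2$, and each factor of the product has modulus at most $2$. Thus $\pi(z_l)=1+O(\vartheta^2)$, and

$$M_k(w)=\sum_{l>k}w_l+O(\vartheta^2)$$

uniformly on $\Omega$. For small $\vartheta$, Lemma 2.3 applies to the continuous functions $\varphi_l=M_{l-1}-M_l$. Since $M_N=0$, the claim follows. □

**Theorem 2.1.** *Consider Algorithm 2.1 for consistent equations (1.4) over $\mathcal S$.*

*(i) It takes at most $N_{\max}$ steps. For almost all coefficients and almost all $\mathbf x\in\mathcal S^3$, it takes exactly $N_{\max}$ steps with $\mathbf g=\mathcal L\mathbf x$.*

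*(ii) If $N\le N_{\max}$, every sequence $e_0>\dots>e_{N-1}>0$ is the error curve of some system (1.4).*

*(iii) If $N\le N_{\max}$, every positive sequence $\rho_0,\dots,\rho_{N-1}$ is the residual curve of some system (1.4).*

**Proof.** (i) We have $\operatorname{rank}\mathcal L\le N_{\max}$, so the bound follows from Lemma 2.1. Write the characteristic polynomial of $\mathcal L^*\mathcal L$ as $z^{3d-N_{\max}}\chi(z)$. The product of $\chi(0)$ and the discriminant of $\chi$ is a polynomial in the coefficient matrices, and it is nonzero by Lemma 2.4. Hence almost every $\mathcal L$ has $N_{\max}$ distinct positive singular values. Almost every $\mathbf x$ has a nonzero component along each corresponding singular vector.

(ii) Apply Lemma 2.5 with $f_k=e_k$, take $\mathcal L$ from Lemma 2.4, and put $\xi_l^2=w_l$ in Lemma 2.1.

(iii) For $k<N$, the orthogonal vectors $\mathbf r_0,\dots,\mathbf r_k$ have the affine hull $\{\pi(\mathcal L\mathcal L^*)\mathbf g:\deg\pi\le k,\ \pi(0)=1\}$. Computing its squared distance from zero in two ways gives

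$$\Big(\sum_{i\le k}\|\mathbf r_i\|^{-2}\Big)^{-1}=M_k(w),\qquad w_l=\sigma_l^2\xi_l^2.$$

Proceed as in (ii), with $f_k=(\sum_{i\le k}\rho_i^{-2})^{-1/2}$ for $k<N$ and $\xi_l^2=w_l/\sigma_l^2$. □

Theorem 2.1 puts all the prescribed information into the right-hand side. To prescribe both curves, we must also place the singular values.

## 3. Prescribed singular values and convergence histories

We distribute the prescribed numbers among $q$ matrices that differ in one row only. All these rows are stored in a single matrix, and a scalar parameter selects one of them. The first lemma is Löwner's formula, in the form used by Gu and Eisenstat.

**Lemma 3.1** ([6]). *Let $0=a_1<w_1<a_2<\dots<a_p<w_p$, and define $z_i>0$ by*

$$z_i^2=\frac{\prod_l(w_l^2-a_i^2)}{\prod_{l\ne i}(a_l^2-a_i^2)}.$$

*Put $D=\operatorname{diag}(a_2,\dots,a_p)$, $u=(z_2,\dots,z_p)^T$ and $c=z_1$. Then $\Gamma=\begin{pmatrix}D&0\\u^T&c\end{pmatrix}$ has the singular values $w_1,\dots,w_p$.*

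**Proof.** The numerator and denominator each have $i-1$ negative factors, so $z_i$ is well defined. We have

$$\det(\Gamma^T\Gamma-\lambda I)=\prod_l(a_l^2-\lambda)+\sum_iz_i^2\prod_{l\ne i}(a_l^2-\lambda).$$

This polynomial has the same leading coefficient as $\prod_l(w_l^2-\lambda)$ and agrees with it at the $p$ points $a_i^2$. □

Given $pq$ distinct positive numbers, label them as

$$\sigma_{11}<\dots<\sigma_{1q}<\sigma_{21}<\dots<\sigma_{2q}<\dots<\sigma_{pq}.$$

Put $a_1=0$ and $a_{p+1}=\infty$, and choose $a_i\in(\sigma_{i-1,q},\sigma_{i1})$ for $2\le i\le p$. Take $\delta>0$ so small that $a_i<w_{ij}<a_{i+1}$ on the box

$$\Omega=\{w\in\mathbb R^{p\times q}:|w_{ij}-\sigma_{ij}|\le\delta\}.$$

Lemma 3.1, applied to column $j$ of $w$, gives $u_j$, $c_j$ and $\Gamma_j$. They depend continuously on $w$, and $D$ is independent of $j$ and $w$.

Let $U$ have the rows $u_1^T,\dots,u_q^T$. Put $C=\operatorname{diag}(c_1,\dots,c_q)$ and $J=\operatorname{diag}(1,\dots,q)$. For parameters $\mu,\tau>0$ and $1\le j\le q$, define

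$$T_j=\begin{pmatrix}D&0\\U&C+\mu(J-jI)\end{pmatrix}, \tag{3.1}$$

$$T'_j=\begin{pmatrix}D&0&0\\U&C+\mu J&-\mu\tau I\\0&-\tau I&j^{-1}\tau^2I\end{pmatrix}, \tag{3.2}$$

$$T''_j=\begin{pmatrix}\tau I&-\tau^2D^{-1}&0\\0&\tau I&0\\U&0&C+\mu J\end{pmatrix}-\mu jI. \tag{3.3}$$

Their orders are $p-1+q$, $p-1+2q$ and $2(p-1)+q$.

**Lemma 3.2.** *For each of the families (3.1)–(3.3), there are parameter values and a point $w\in\Omega$ such that, for every $j$, the $j$th matrix has $\sigma_{1j},\dots,\sigma_{pj}$ among its singular values.*

**Proof.** All limits below are uniform on the compact set $\Omega$. After permuting rows and columns,

$$T_j=\begin{pmatrix}\Gamma_j&0\\ \widehat U&\Lambda\end{pmatrix},\qquad T_j^{-1}=\begin{pmatrix}\Gamma_j^{-1}&0\\-\Lambda^{-1}\widehat U\Gamma_j^{-1}&\Lambda^{-1}\end{pmatrix},$$

where $\Lambda=\operatorname{diag}(c_k+\mu(k-j))_{k\ne j}$ and $\widehat U$ does not depend on $\mu$. Thus $T_j$ is nonsingular for large $\mu$, and $T_j^{-1}\to\operatorname{diag}(\Gamma_j^{-1},0)$ as $\mu\to\infty$.

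Fix such a large $\mu$. The equation $T'_j(x,y,y')=(f,g,h)$ is equivalent to

$$T_j(x,y)=(f,\ g+\mu jh/\tau),\qquad y'=j(y+h/\tau)/\tau .$$

For $\tau>\mu q$, the equation $T''_j(x,x',y)=(h,f,g)$ is equivalent to

$$T_j(x,y)=\Big(\frac{\tau^2f}{(\tau-\mu j)^2}+\frac{Dh}{\tau-\mu j},\ g\Big),\qquad x'=\frac f{\tau-\mu j}.$$

As $\tau\to\infty$, both inverses therefore tend to $T_j^{-1}$ with zero rows and columns inserted.

Consequently, for each family and each $\eta>0$, we can choose first $\mu$ and then $\tau$ so that the $j$th inverse is within $\eta$, in the spectral norm, of $\Gamma_j^{-1}$ with zero rows and columns inserted. Let $\varphi_{ij}(w)$ be the $i$th smallest singular value of the $j$th matrix. It is continuous in $w$, and Weyl's inequality gives

$$|\varphi_{ij}(w)^{-1}-w_{ij}^{-1}|\le\eta,\qquad 1\le i\le p.$$

For small $\eta$ this implies $|\varphi_{ij}(w)-w_{ij}|\le\delta$ on $\Omega$. Lemma 2.3 gives $w$ with $\varphi_{ij}(w)=\sigma_{ij}$ for all $i,j$. □

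Next we show that a single term $AXB$, restricted to $\mathcal S$, contains a coupled pair of Sylvester equations. For $T=\operatorname{diag}(t_1,\dots,t_q)$, consider

$$\mathcal P(Y_1,Y_2)=(P_{11}Y_1+P_{12}Y_2,\ \ P_{21}Y_1+P_{22}Y_2T). \tag{3.4}$$

This operator acts separately on the $q$ columns. It is the orthogonal sum of the matrices

$$\begin{pmatrix}P_{11}&P_{12}\\P_{21}&t_jP_{22}\end{pmatrix},\qquad 1\le j\le q. \tag{3.5}$$

**Lemma 3.3.** *Let the $P_{ik}$ be square of order $b$, with $b+q\le s$. Then there are $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$ such that every positive singular value of $\mathcal P$ is a singular value of $X\mapsto AXB$ on $\mathcal S$.*

**Proof.** By padding the coefficients in (2.2) with zeros, we may work with the leading submatrices of order $b+q$ of $X_\pm$, of $W$ and of the output.

In the bisymmetric case write

$$X_+=\begin{pmatrix}*&Y_1\\Y_1^T&*\end{pmatrix},\qquad X_-=\begin{pmatrix}*&Y_2\\Y_2^T&*\end{pmatrix},$$

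and take

$$A_+=\operatorname{diag}(P_{11},I),\quad B_+=\operatorname{diag}(P_{21}^T,I),\quad A_-=\operatorname{diag}(P_{12},T),\quad B_-=\operatorname{diag}(P_{22}^T,I).$$

In the skew-anti-symmetric case write $W=\begin{pmatrix}*&Y_1\\Y_2^T&*\end{pmatrix}$, and take

$$A_+=\operatorname{diag}(P_{11},T),\quad B_+=\operatorname{diag}(P_{22}^T,I),\quad A_-=\operatorname{diag}(P_{12},I),\quad B_-=\operatorname{diag}(P_{21}^T,I).$$

In both cases

$$AXB=\begin{pmatrix}*&P_{11}Y_1+P_{12}Y_2\\(P_{21}Y_1+P_{22}Y_2T)^T&*\end{pmatrix},$$

and the starred output blocks depend only on the starred input blocks. If only $Y_1$ and $Y_2$ are nonzero, then $\|X\|^2=2(\|Y_1\|^2+\|Y_2\|^2)$. Thus $\mathcal P/\sqrt2$ is an orthogonal summand of the operator. Multiplying $A$ by $\sqrt2$ completes the proof. □

**Theorem 3.1.** *Let $q=\lfloor s/4\rfloor\ge1$.*

*(i) Any set of at most $4q^2$ positive numbers is contained in the set of singular values of $X\mapsto AXB$ on $\mathcal S$, for some $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$.*

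*(ii) Any set of at most $12q^2$ positive numbers is contained in the set of singular values of some operator $\mathcal L$ of the form (1.4).*

*(iii) Every admissible pair of sequences of length $N\le12q^2$ is the history of Algorithm 2.1 for some consistent system (1.4) over $\mathcal S$.*

**Proof.** (i) Put $p=4q+1$, enlarge the set to $pq$ numbers, and apply Lemma 3.2 to (3.2). We must arrange $T'_j$ in the form (3.5).

The matrix $T'_j$ acts on $(x,y,y')$ with $x\in\mathbb R^{4q}$. Split $x$ into halves $x^{(1)},x^{(2)}$, and group the unknowns as $(x^{(1)},y)$ and $(x^{(2)},y')$. Let the first group of equations consist of the rows of $Dx$ belonging to $x^{(2)}$ and the second block row of (3.2). Let the second group consist of the rows belonging to $x^{(1)}$ and the third block row.

All four groups have size $3q$. The resulting $(2,2)$ block is $j^{-1}\operatorname{diag}(0,\tau^2I)$, and the other blocks do not depend on $j$. This is (3.5) with $b=3q$ and $t_j=1/j$. Since $4q\le s$, Lemma 3.3 applies.

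(ii) Divide the set into three parts and apply (i) to a decoupled system.

(iii) Combine Lemma 2.2, part (ii) and Remark 2.1. □

**Remark 3.1.** In particular, the history of any consistent linear system of order $N$ is reproduced with $m=4\lceil\sqrt{N/12}\,\rceil$ and $n=2m$. By Theorem 2.1(i), neither size can in general be $o(\sqrt N)$.

**Remark 3.2.** The constraint on $X$ is essential in (i). For unconstrained $X$, the positive singular values of $X\mapsto AXB$ are products $\alpha_i\beta_j$ with $i,j\le n$. Their logarithms span a space of dimension at most $2n-1$ over $\mathbb Q$, so they cannot include $2n$ distinct primes. For $m=n$, restricting $X$ to $\mathcal S$ thus raises the number of freely assignable singular values from $O(n)$ to $\Theta(n^2)$.

The other two families give corresponding results for (1.2) and (1.3).

**Theorem 3.2.** *Let $N$ distinct positive numbers be given. All matrices below are $n\times n$, and $X$ is unconstrained.*

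*(i) If $N\le n^2/8$, these numbers are singular values of $X\mapsto AX+XB$ for some $A$ and some diagonal $B$.*

*(ii) If $K\ge3$ and $N\le(1-\frac1{K-1})n^2$, they are singular values of $X\mapsto\sum_{i=1}^KA_iXB_i$ for some $A_i$ and some diagonal $B_i$.*

*In each case, every admissible pair of sequences of such a length $N$ is a history of Algorithm 2.1 for an equation of that form.*

**Proof.** (i) Take $q=\lceil n/2\rceil$ and $p=\lfloor n/4\rfloor+1$. Then $pq\ge n^2/8$ and $2(p-1)+q\le n$. Enlarge the set to $pq$ numbers and apply Lemma 3.2 to (3.3). Let $A$ be the block matrix in (3.3), padded with zeros, and put $B=-\mu\operatorname{diag}(1,\dots,n)$. On column $j\le q$ the operator acts as $A-\mu jI$, which has $T''_j$ as an orthogonal summand.

(ii) Take $q=\lceil n/(K-1)\rceil$ and $p=n-q+1$. Then $np\ge N$, and we enlarge the set to $np$ numbers. Split the column indices into at most $K-1$ groups of sizes $q_i\le q$, and assign $pq_i$ numbers to group $i$.

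For this group, Lemma 3.2 gives matrices (3.1) of the form $A_i-\mu_ij\operatorname{diag}(0_{p-1},I_{q_i})$. Pad $A_i$ with zeros to order $n$, and let $B_i$ be the coordinate projection onto group $i$. Let $\Delta$ be diagonal, with entry $\mu_ij$ at the $j$th index of group $i$. Then

$$X\mapsto\sum_iA_iXB_i-\operatorname{diag}(0_{p-1},I_q)X\Delta$$

has at most $K$ terms and contains all these matrices as orthogonal summands.

The last statement follows from Lemma 2.2 and Remark 2.1. □

**Remark 3.3.** For eigenvalues, a transposed term gives complete freedom through a companion matrix of the kind introduced by Fiedler [4]. Let $L$ be the lower shift matrix, let $I_{ij}$ denote the matrix units, and consider

$$X\mapsto LX+I_{1n}XL^T+AX^TI_{n1}.$$

With the entries of $X$ numbered by columns, its directed graph is the path $1\to\dots\to n^2$ together with edges $nj\to i$ of weight $a_{ij}$. Every cycle passes through vertex $n$. The characteristic polynomial is therefore $z^{n^2}-\sum_{i,j}a_{ij}z^{n^2-(nj-i+1)}$, which is an arbitrary monic polynomial of degree $n^2$.

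## 4. Preserving the condition number

The construction of Section 3 introduces additional singular values that may be very large. We now keep all positive singular values close to the prescribed ones. We use two families of eigenvalues, one fixed and one moving with the column index. Each near crossing of the two families has its own coupling entry, which places one prescribed number.

For $N\ge2$ and $0<\varepsilon\le1$, put

$$q=\lceil\sqrt N\,\rceil,\qquad Q=\lceil2000(1+\log N)\rceil,\qquad h=\frac{\varepsilon}{10q},\qquad u=\frac hQ,\qquad t_j=e^{jh}.$$

**Lemma 4.1.** *Let $1\le p\le N$, $0<x\le u$ and $c\in\mathbb R$. Suppose that the intervals $\mathcal I_i=[y_i,y_i+x)$, $1\le i\le p$, satisfy the following conditions:*

*(a) $y_i-y_{i'}$ is a nonzero integer multiple of $Qx$ whenever $i\ne i'$;*

*(b) $\mathcal I_i\subset[c+k_ih,\ c+k_ih+u)$ for some $k_i\in\{0,\dots,q-1\}$.*

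*Let $\log\sigma_{ij}\in\mathcal I_i$ for $1\le j\le q$. Then there are diagonal matrices $A$, $D$ of orders $p$, $2q$ and a matrix $V$ such that, for $1\le j\le q$,*

$$H_j=\begin{pmatrix}A&V\\V^T&t_jD\end{pmatrix}$$

*has $\sigma_{1j},\dots,\sigma_{pj}$ among its eigenvalues, and all its eigenvalues lie in $[e^{-\varepsilon}\sigma_{11},e^{\varepsilon}\sigma_{11}]$.*

**Proof.** After scaling we may assume $c=qh$. Take $A=\operatorname{diag}(a_i)$ and $D=\operatorname{diag}(d_k)$, where

$$a_i=e^{y_i-x},\qquad d_k=e^{c+kh-u},\qquad -q\le k<q.$$

All the numbers $a_i$, $t_jd_k$ and $\sigma_{ij}$ lie in $[1,e^{0.3\varepsilon}]\subset[1,2]$. On this interval,

$$|\log\alpha-\log\beta|\le|\alpha-\beta|\le2|\log\alpha-\log\beta|.$$

Moreover,

$$x\le\log\frac{\sigma_{ij}}{a_i}<2x,\qquad u\le\log\frac{\sigma_{ij}}{t_jd_{k_i-j}}<2u. \tag{4.1}$$

For $w\in[1/2,3/2]^{p\times q}$ define

$$V_{i,k_i-j}=w_{ij}\sqrt{(\sigma_{ij}-a_i)(\sigma_{ij}-t_jd_{k_i-j})},$$

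and let the other entries of $V$ be zero. Different pairs $(i,j)$ use different entries. By (4.1), every entry satisfies $V_{ik}^2\le36xu$.

Fix $(i,j)$, and put $z=\sigma_{ij}$ and $k=k_i-j$. Define

$$f_{i'}=\frac{x}{|\log(z/a_{i'})|},\qquad g_{k'}=\frac{u}{|\log(z/(t_jd_{k'}))|}.$$

By (4.1), $f_i\le1$ and $g_k\le1$. If $y_{i'}-y_i=lQx$ with $l\ne0$, then

$$f_{i'}\le\frac1{|l|Q-2}\le\frac2{|l|Q}.$$

The same bound holds for $g_{k+l}$. A sum of $1/|l|$ over at most $2N$ distinct nonzero integers is at most $2(1+\log N)$. Hence

$$\sum_{i'\ne i}f_{i'}\le\frac1{500},\qquad\sum_{k'\ne k}g_{k'}\le\frac1{500}. \tag{4.2}$$

Scale $H_j-zI$ by a positive diagonal congruence so that its diagonal entries become $\pm1$, and call the result $\widetilde H$. The scaling and the signs do not depend on $w$. In the off-diagonal block of $\widetilde H$, the $(i,k)$ entry is $w_{ij}$, and the square of the $(i',k')$ entry is at most $36f_{i'}g_{k'}$.

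Thus $\widetilde H=\widetilde H_0+E$, where $\widetilde H_0$ is, up to a permutation, the direct sum of

$$\begin{pmatrix}-1&w_{ij}\\w_{ij}&-1\end{pmatrix}$$

and a diagonal matrix of signs. By (4.2),

$$\|E\|_2^2\le36\sum_{(i',k')\ne(i,k)}f_{i'}g_{k'}\le36\Big(\frac2{500}+\frac1{500^2}\Big)<\frac14.$$

The eigenvalue $w_{ij}-1$ of $\widetilde H_0$ lies in $[-1/2,1/2]$, and every other eigenvalue equals $1$ or is at most $-1$. Its position in the ordered spectrum is therefore independent of $w$. Let $\varphi_{ij}(w)-1$ be the eigenvalue of $\widetilde H$ in that position. Then $\varphi_{ij}$ is continuous, and Weyl's inequality gives $|\varphi_{ij}(w)-w_{ij}|\le1/2$.

By Lemma 2.3 there is $w$ with $\varphi_{ij}(w)=1$ for all $i,j$. For this $w$, every matrix $H_j-\sigma_{ij}I$ is singular.

It remains to locate the other eigenvalues. Conditions (a) and (b) give $(p-1)Qx\le qh$, so $px\le2qu$. Hence

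$$\|V\|^2\le36pq\,xu\le72q^2u^2,\qquad\text{so}\qquad\|V\|_2\le\varepsilon/2000.$$

The eigenvalues of $H_j$ lie in $[1-\varepsilon/2000,\ e^{0.3\varepsilon}+\varepsilon/2000]\subset[e^{-0.7\varepsilon},e^{\varepsilon}]$. Since $1\le\sigma_{11}\le e^{0.3\varepsilon}$, the last assertion follows. □

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\sigma_1<\dots<\sigma_N$, $N\ge2$ and $0<\varepsilon\le1$. Put*

$$\kappa=\sigma_N/\sigma_1,\qquad\gamma=\min_l\log(\sigma_{l+1}/\sigma_l),\qquad\ell=\log(2N+1/\gamma),$$

*and suppose that*

$$s\ge C_0\sqrt N\,\ell^3\,(1+\varepsilon^{-1}\log\kappa). \tag{4.3}$$

*Then there is an operator $\mathcal L$ of the form (1.4) such that every $\sigma_l$ is a singular value of $\mathcal L$, and every positive singular value of $\mathcal L$ is within a factor $e^\varepsilon$ of some $\sigma_l$.*

*In particular, the ratio of the extreme positive singular values of $\mathcal L$ is at most $e^{2\varepsilon}\kappa$. Every history of a linear system whose positive singular values are $\sigma_1,\dots,\sigma_N$ is the history of $\mathcal L\mathbf x=\mathbf g$ for some $\mathbf g$.*

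**Proof.** Write $\omega=1+\varepsilon^{-1}\log\kappa$. A cell of level $\nu\ge0$ and index $\iota\in\mathbb Z$ is the interval $[\iota x,(\iota+1)x)$ with $x=2^{-\nu}u$. For each $l$, take the largest cell that contains $\log\sigma_l$ and contains at most $q$ of the points $\log\sigma_1,\dots,\log\sigma_N$. Call these cells windows. Distinct windows are disjoint.

The parent of a window of level $\nu\ge1$ contains more than $q$ points, so its length exceeds $\gamma$. Hence only $O(\ell)$ levels occur, and each positive level has at most $2N/q$ windows. Level zero has at most $2+u^{-1}\log\kappa=O(Qq\omega)$ windows. The total number $p_1$ of windows is thus $O(q\ell\omega)$.

Each window lies in a cell of level zero. Write the index of that cell as

$$\alpha+Q(q\beta+k),\qquad 0\le\alpha<Q,\quad 0\le k<q,\quad\beta\in\mathbb Z.$$

Put two windows in the same class if they have the same level, the same index modulo $Q$, and the same $\alpha$ and $\beta$. Since $Qqu=\varepsilon/10$, the number $\beta$ takes $O(\omega)$ values. There are therefore $O(\ell Q^2\omega)=O(\ell^3\omega)$ classes.

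Each class satisfies (a) and (b) of Lemma 4.1 with $c=\alpha u+\beta qh$. In its $i$th window, list the prescribed numbers as $\sigma_{i1},\dots,\sigma_{iq}$, repeating one of them if necessary. Apply Lemma 4.1 to every class. The numbers $t_j$ are the same for all classes, so we may take direct sums of the matrices $A$, $V$ and $D$. This gives a symmetric positive definite operator

$$\mathcal P(Y_1,Y_2)=(AY_1+VY_2,\ \ V^TY_1+DY_2T),\qquad Y_i\in\mathbb R^{p_i\times q},$$

with $p_2=O(q\ell^3\omega)$. By (3.5), its eigenvalues include all the $\sigma_l$, and each eigenvalue is within a factor $e^\varepsilon$ of one of them.

If $C_0$ is large enough, then $p_i+q\le s$ for $i=1,2$. Let $\mathcal E_i(X)$ be $\sqrt2$ times a fixed $p_i\times q$ block of $X_+$ lying above the diagonal, or of $W$, in the notation (2.1). This map has the form $X\mapsto A'XB'$ and satisfies $\mathcal E_i\mathcal E_i^*=I$.

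Take $\mathcal P(\mathcal E_1X,\mathcal E_2Y)$, padded with zeros, as the left-hand sides of the first two equations of (1.4). Set all remaining coefficients to zero. The positive singular values of $\mathcal L$ are then exactly the eigenvalues of $\mathcal P$. The statement on histories follows from Remark 2.1. □

## 5. Examples

The following examples are derived by hand.

**Example 5.1.** The three test problems of [18] have $(m,n)=(5,5)$, $(6,5)$ and $(8,6)$. The second is skew-anti-symmetric and the others are bisymmetric. Theorem 2.1 gives $N_{\max}=27$, $18$ and $36$, compared with $3m^2=75$, $108$ and $192$. The reported iteration counts are $47$, $26$ and $86$. Each exceeds the maximum possible in exact arithmetic for a consistent system, so these runs already show the effect of rounding.

**Example 5.2.** Take $p=q=2$, the numbers $1,2,3,4$, and $a_2=2.5$. At the centre of $\Omega$, the family (3.1) is

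$$T_j=\begin{pmatrix}2.5&0&0\\ \sqrt{2.31}&1.2+\mu(1-j)&0\\ \sqrt{3.51}&0&3.2+\mu(2-j)\end{pmatrix}.$$

As $\mu\to\infty$, its two smallest singular values tend to $1,3$ for $j=1$ and to $2,4$ for $j=2$. By Lemma 3.2, for large finite $\mu$ an adjustment of the four numbers $u_1,u_2,c_1,c_2$ makes these values exact.

**Example 5.3.** Let $e_k^2=N-k$ and $\rho_k=1$ for $k<N$, so that the residual norm is constant until the last step. For $m=100$ and $n=200$, Theorem 3.1 realizes this history with $N=7500=N_{\max}/4$.

For general $N$, the matrix of Lemma 2.2 is bidiagonal with entries $1$ and $-1$, and has the singular values

$$2\sin\frac{(2l-1)\pi}{4N+2},\qquad 1\le l\le N.$$

Thus $\kappa=O(N)$ and $1/\gamma=O(N^2)$. Theorem 4.1 realizes the same history with $m,n=O(\sqrt N\log^4N)$ and condition number $O(N)$.

## 6. Conclusions

In exact arithmetic, the MCG method for (1.4) generically takes exactly $N_{\max}$ steps, and either its error curve or its residual curve can be prescribed at that length. Both curves can be prescribed together at length $(1/4-o(1))N_{\max}$, because that many singular values of the operator are free. Under (4.3), the condition number can be nearly preserved as well. Convergence estimates that improve on those for general linear systems of comparable dimension must therefore use more information about the coefficients or right-hand side than the form of the equations.

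In Sections 3 and 4 the remaining singular values are not prescribed, and the right-hand side has no components along their singular vectors. By Lemma 2.1, adding such components cannot decrease any error $e_k$, but it generally changes the history. We do not claim that the constants $1/4$ and $1/8$ or the logarithmic factors in (4.3) are optimal. We also leave open whether all $N_{\max}$ singular values can be prescribed at once.

## References

[1] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 2001, 39, 300–329.

[2] E. J. Craig, *The N-step iteration procedures*, J. Math. and Phys., 1955, 34, 64–73.

[3] M. Dehghan and M. Hajarian, *An iterative method for solving the generalized coupled Sylvester matrix equations over generalized bisymmetric matrices*, Appl. Math. Model., 2010, 34, 639–654.

[4] M. Fiedler, *A note on companion matrices*, Linear Algebra Appl., 2003, 372, 325–331.

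[5] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 1996, 17, 465–469.

[6] M. Gu and S. C. Eisenstat, *A divide-and-conquer algorithm for the bidiagonal SVD*, SIAM J. Matrix Anal. Appl., 1995, 16, 79–92.

[7] K. P. Hadeler, *Ein inverses Eigenwertproblem*, Linear Algebra Appl., 1968, 1, 83–101.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 1952, 49, 409–436.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[10] G. Huang, F. Yin and K. Guo, *An iterative method for the skew-symmetric solution and the optimal approximate solution of the matrix equation $AXB=C$*, J. Comput. Appl. Math., 2008, 212, 231–244.

[11] M. Kubínová and K. M. Soodhalter, *Admissible and attainable convergence behavior of block Arnoldi and GMRES*, SIAM J. Matrix Anal. Appl., 2020, 41, 464–486.

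[12] G. Meurant, *On prescribing the convergence behavior of the conjugate gradient algorithm*, Numer. Algorithms, 2020, 84, 1353–1380.

[13] D. Palitta, M. Iannacito and V. Simoncini, *A subspace-conjugate gradient method for linear matrix equations*, arXiv:2501.02938, 2025.

[14] D. S. Scott, *How to make the Lanczos algorithm converge slowly*, Math. Comp., 1979, 33, 239–247.

[15] V. Simoncini, *Computational methods for linear matrix equations*, SIAM Rev., 2016, 58, 377–441.

[16] Y. Voet, *Preconditioning techniques for generalized Sylvester matrix equations*, arXiv:2307.07884, 2023.

[17] Y. Xie, N. Huang and C. Ma, *Iterative method to solve the generalized coupled Sylvester-transpose linear matrix equations over reflexive or anti-reflexive matrix*, Comput. Math. Appl., 2014, 67, 2071–2084.

[18] T. Yan and C. Ma, *An iterative algorithm for solving a class of generalized coupled Sylvester-transpose matrix equations over bisymmetric or skew-anti-symmetric matrices*.
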